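# Time Stretching and Convergence in Model Predictive Control of the Mobile Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flaßkamp, Ober-Blöbaum, and Worthmann studied Model Predictive Control (MPC) of the mobile robot with a fixed horizon, a terminal equality constraint, and a cost that penalizes only control energy and fuel. Their main theorem states that, if the energy has positive weight, the scheme is recursively feasible and steers every initially feasible state asymptotically to the origin. We give an elementary proof. The unused part of the previous plan is slowed down until it fills the whole horizon again. This preserves the constraints, adds no switch, consumes no extra fuel, and saves a fixed fraction of the energy of the entire plan. Convergence then follows from a telescoping sum and the Cauchy–Schwarz inequality. The argument covers closed state constraints and closed convex control constraints, each containing the origin, and it uses no optimality conditions.

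## 1 Introduction

Model Predictive Control (MPC) generates a feedback law by solving an Optimal Control Problem (OCP) on a finite horizon, applying the first part of the solution, and planning again. Under a terminal equality constraint, the classical convergence proof shifts the previous solution and pads it with the zero control, see, e.g., [5, 9]. The optimal value then drops by at least the cost spent during the sampling interval. If the state is not penalized, it remains to show that this cost cannot be small while the system is far from its target.

Flaßkamp, Ober-Blöbaum, and Worthmann [3, Theorem 20] resolved this difficulty for the mobile robot, with controls composed of a bounded number of constant pieces (trim primitives). They first show by an exchange argument that optimal controls distribute their effort uniformly in time [3, Proposition 18]. They extend this property to measurable controls [3, Corollary 19] and pass through several relaxations to an auxiliary OCP, which they solve with Pontryagin's maximum principle [3, Appendix A]. Active control constraints require a further case distinction [3, Corollary 21].

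We are not aware of another proof of this theorem. Related work on nonholonomic systems uses stage costs that penalize the state, either without terminal conditions [2, 6] or with an artificial reference [7].

Our contribution is a proof in which all of the above steps are replaced by a different choice of comparison control. Instead of padding the tail of the previous solution, we stretch it over the full horizon. The resulting saving is a fixed fraction of the energy of the *whole* plan, so it does not matter how that energy is distributed in time. Recursive feasibility and the Lyapunov inequality of [3], with the same constant, follow at once.

The individual ingredients are known. The equivalence between scaling the robot's control and scaling time is used in the exchange argument of [3], where it is attributed to [10]. The numerical discussion in [3, Section 5.1] observes that the receding horizon leaves room to lower the control effort. The behavior of length and energy under reparametrization, and the Cauchy–Schwarz inequality between them, are classical in geometry, see, e.g., [8]. What we add is the use of the stretched tail as the comparison control in the convergence proof.

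Section 2 introduces the OCP. Section 3 presents the MPC scheme and proves the theorem, followed by a supplement on Lyapunov stability. The routine proof that minimizers exist, for which [3] refers to the literature, is given in the appendix.

## 2 The Mobile Robot and Its Optimal Control Problem

The robot has position $(x_1,x_2)$ and orientation $x_3$, and it obeys

$$
\dot{\mathbf x}=f(\mathbf x,\mathbf u):=(u_1\cos x_3,\ u_1\sin x_3,\ u_2)^\top \tag{1}
$$

on $M=\mathbb R^2\times S^1$. We write $\|\cdot\|$ for the Euclidean norm. For a state, the angle is taken in $[-\pi,\pi]$, so that $\|\mathbf x\|$ is the distance to the origin. Everything below also holds for $M=\mathbb R^3$. For an integrable control $u$, the solution $\mathbf x(\cdot;\hat{\mathbf x},u)$ starting at $\hat{\mathbf x}$ is obtained by integrating first the third equation and then the other two. The convergence proof rests on two properties of (1):

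$$
f(\mathbf x,q\mathbf u)=q\,f(\mathbf x,\mathbf u)\quad(q\in\mathbb R),\qquad \|f(\mathbf x,\mathbf u)\|=\|\mathbf u\|. \tag{2}
$$

Throughout, the following data are fixed:

- a horizon $T>0$ and a number $S\in\mathbb N\cup\{\infty\}$;
- a closed set $\mathbb X\subseteq M$ and a closed convex set $\mathbb U\subseteq\mathbb R^2$, each containing the origin;
- weights $c_1>0$ and $c_2\ge0$, an arbitrary norm $|||\cdot|||$ on $\mathbb R^2$, and a symmetric positive definite matrix $R$ with smallest eigenvalue $\lambda_R$.

Controls that agree almost everywhere are identified. The set $\mathcal U_T^S(\hat{\mathbf x})$ of *admissible controls* consists of all square integrable $u:[0,T]\to\mathbb U$ such that

1. $\mathbf x(t;\hat{\mathbf x},u)\in\mathbb X$ for all $t\in[0,T]$, and $\mathbf x(T;\hat{\mathbf x},u)=\mathbf 0$;
2. if $S<\infty$, there is a partition $0=\tau_0\le\tau_1\le\dots\le\tau_S=T$ with $u$ constant on each $[\tau_{j-1},\tau_j)$.

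We call $\hat{\mathbf x}$ *feasible* if this set is nonempty. The admissible set in [3, Eq. (10)] is the special case in which $S$ is finite, $\mathbb X$ is compact and convex, and $\mathbb U$ is a box. Taking $S=\infty$ with the same constraints gives the variant with $\mathcal L^\infty$ controls mentioned in [3].

With $\|\mathbf u\|_R^2=\mathbf u^\top R\mathbf u$, define the energy, the fuel consumption, and the total cost by

$$
E(u):=c_1\int_0^T\|u(t)\|_R^2\,\mathrm dt,\qquad F(u):=c_2\int_0^T|||u(t)|||\,\mathrm dt,\qquad J:=E+F.
$$

The problem to be solved in each MPC step is

$$
\boxed{\ \text{Minimize } J(u)\quad\text{subject to } u\in\mathcal U_T^S(\hat{\mathbf x}).\ } \tag{OCP}
$$

Its optimal value is denoted by $V(\hat{\mathbf x})$. For feasible $\hat{\mathbf x}$, the minimum is attained, see Lemma 9 in the appendix.

We first note that a plan with little energy stays close to its end point.

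**Lemma 1.** *If a square integrable control $u$ satisfies $\mathbf x(T;\hat{\mathbf x},u)=\mathbf 0$, then*

$$
\|\mathbf x(t;\hat{\mathbf x},u)\|^2\le\frac{T}{c_1\lambda_R}\,E(u)\qquad\forall\,t\in[0,T].
$$

*Proof.* By (2), the trajectory has speed $\|u(s)\|$ at time $s$. Since it ends at the origin, the Cauchy–Schwarz inequality gives

$$
\|\mathbf x(t;\hat{\mathbf x},u)\|^2\le\Big(\int_t^T\|u(s)\|\,\mathrm ds\Big)^2\le T\int_0^T\|u(s)\|^2\,\mathrm ds\le\frac{T}{c_1\lambda_R}E(u).\qquad\square
$$

## 3 Model Predictive Control with Energy and Fuel Costs

The scheme of [3, Algorithm 17] applies each optimal control for the time $\min\{\delta,T\}$, where $\delta>0$ is the sampling period. Hence, we may assume $0<\delta\le T$.

**Algorithm 2.** Let $\mathbf x^0$ be given. For $i=0,1,2,\dots$:

1. Choose any minimizer $u^i$ of (OCP) with $\hat{\mathbf x}=\mathbf x^i$.
2. Set $\mathbf x^{\mathrm{MPC}}(i\delta+t;\mathbf x^0):=\mathbf x(t;\mathbf x^i,u^i)$ for $t\in[0,\delta]$, and $\mathbf x^{i+1}:=\mathbf x(\delta;\mathbf x^i,u^i)$.

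In [3], the iteration stops if $\mathbf x^i=\mathbf 0$. This makes no difference, because the only minimizer at the origin is $u=0$.

### 3.1 Recursive Feasibility and Convergence

The key step applies to every admissible control, whether optimal or not.

**Proposition 3 (Stretched Tail).** *Let $u\in\mathcal U_T^S(\hat{\mathbf x})$ and $\mathbf x^+:=\mathbf x(\delta;\hat{\mathbf x},u)$. Define*

$$
v(t):=q\,u(\delta+qt),\quad t\in[0,T],\qquad\text{where } q:=1-\delta/T.
$$

*Then $v\in\mathcal U_T^S(\mathbf x^+)$ and*

$$
J(v)\le J(u)-\frac{\delta}{T}\,E(u). \tag{3}
$$

*Proof.* If $\delta=T$, then $\mathbf x^+=\mathbf 0$ and $v=0$, and both claims are clear. Otherwise $0<q<1$, and $t\mapsto\delta+qt$ maps $[0,T]$ increasingly onto $[\delta,T]$.

The curve $\mathbf y(t):=\mathbf x(\delta+qt;\hat{\mathbf x},u)$ runs within $\mathbb X$ from $\mathbf x^+$ to $\mathbf 0$. By the chain rule and (2), it solves $\dot{\mathbf y}=f(\mathbf y,v)$. The values of $v$ lie in $q\,\mathbb U\subseteq\mathbb U$, because $\mathbb U$ is convex and contains the origin. For finite $S$, the constant pieces of $v$ correspond to those of $u|_{[\delta,T]}$, so there are at most $S$ of them. Thus, $v$ is admissible.

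The substitution $s=\delta+qt$ yields

$$
E(v)=q\,c_1\int_\delta^T\|u(s)\|_R^2\,\mathrm ds\le qE(u),\qquad F(v)=c_2\int_\delta^T|||u(s)|||\,\mathrm ds\le F(u).
$$

Adding the two inequalities gives (3). $\square$

We can now prove [3, Theorem 20], including control and state constraints.

**Theorem 4.** *In the setting of Section 2, with $c_1>0$ and $c_2\ge0$, Algorithm 2 is recursively feasible. If $\mathbf x^0$ is feasible, then, for every choice of minimizers, the closed-loop trajectory exists for all $t\ge0$ and*

$$
\lim_{t\to\infty}\mathbf x^{\mathrm{MPC}}(t;\mathbf x^0)=\mathbf 0 .
$$

*Proof.* If $\mathbf x^i$ is feasible, a minimizer $u^i$ exists, and its stretched tail is admissible for $\mathbf x^{i+1}$ by Proposition 3. This proves recursive feasibility and, by induction, existence of the closed loop for all $t\ge0$. The minimizer $u^{i+1}$ costs no more than that stretched tail, so

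$$
\frac{\delta}{T}E(u^i)\le J(u^i)-J(u^{i+1}). \tag{4}
$$

Summing over $i$ and using $J\ge0$ gives $\sum_iE(u^i)\le TJ(u^0)/\delta<\infty$. Hence $E(u^i)\to0$, and Lemma 1 yields

$$
\max_{t\in[i\delta,(i+1)\delta]}\|\mathbf x^{\mathrm{MPC}}(t;\mathbf x^0)\|^2\le\frac{T}{c_1\lambda_R}E(u^i)\longrightarrow0. \tag{5}
$$

$\square$

**Remark 5 (Lyapunov Inequality).** Combining (4) with Lemma 1 at $t=0$ gives

$$
V(\mathbf x^{i+1})\le V(\mathbf x^i)-\frac{c_1\lambda_R\,\delta}{T^2}\,\|\mathbf x^i\|^2 .
$$

This is exactly the inequality reached at the end of the proof in [3]. If $c_2=0$, then $J=E$, and (4) even gives $V(\mathbf x^i)\le(1-\delta/T)^iV(\mathbf x^0)$. By (5), the convergence is then exponential in time.

**Remark 6 (Scope of the Argument).** Optimality enters only through (4). It therefore suffices to start from any admissible control and to choose each $u^{i+1}$ admissible and no more expensive than the stretched tail of $u^i$, in the spirit of suboptimal MPC [11]. Stretching also preserves boundedness. Hence, for $S=\infty$ and unbounded $\mathbb U$, the proof applies equally to minimization over $\mathcal L^\infty$, provided the minima over that class are attained.

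The inclusion $q\,\mathbb U\subseteq\mathbb U$ is needed. A fixed finite library of control values, which [3, Section 4.2] treats as a separate result, is not covered.

The following example illustrates the construction and the role of the assumption $c_1>0$.

**Example 7.** Let $\mathbb X=M$, $\mathbb U=\mathbb R^2$, $R=I$, $|||\cdot|||=\|\cdot\|$, $\delta<T$, and $\mathbf x^0=(-d,0,0)^\top$ with $d>0$. Every admissible control satisfies $\int_0^T|u_1|\,\mathrm dt\ge d$, and therefore $J(u)\ge c_1d^2/T+c_2d$. The constant control $(d/T,0)^\top$ attains this bound and leads to $\mathbf x^1=q\mathbf x^0$. Its stretched tail $(qd/T,0)^\top$ is again optimal. In contrast, the tail padded with zero has two pieces, so it is not admissible for $S=1$.

If we allowed $c_1=0$, then, for $S\ge2$, it would be optimal to rest on $[0,\delta)$ and to drive at speed $d/(T-\delta)$ afterwards. With this choice in every step, the robot would never move.

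### 3.2 Lyapunov Stability

The statement of [3, Theorem 20] concerns feasibility and convergence, while the text preceding it speaks of asymptotic stability. For completeness, we also derive Lyapunov stability when there is room for a small parking maneuver.

**Corollary 8.** *Assume in addition that $S\ge3$ and that $\mathbb X$ and $\mathbb U$ contain the origin in their interiors. Then all states near the origin are feasible, and the origin is asymptotically stable for the closed loop. That is, it attracts every feasible state, and $\sup_{t\ge0}\|\mathbf x^{\mathrm{MPC}}(t;\mathbf x^0)\|\to0$ as $\mathbf x^0\to\mathbf 0$.*

*Proof.* By (4), we have $E(u^i)\le J(u^i)\le V(\mathbf x^0)$ for all $i$. In view of (5), it suffices to show that states $\hat{\mathbf x}$ near the origin are feasible with $V(\hat{\mathbf x})\to0$ as $\hat{\mathbf x}\to\mathbf 0$.

Let $\theta:=\|\hat{\mathbf x}\|^{1/2}\in(0,1]$ and $\mathbf e(\alpha):=(\cos\alpha,\sin\alpha)^\top$. By Cramer's rule, the equation

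$$
a\,\mathbf e(2\theta)+b\,\mathbf e(\theta)=-(\hat x_1,\hat x_2)^\top
$$

has a solution with $|a|,|b|\le\theta^2/\sin\theta$. Apply the following three control values, each for the time $T/3$:

$$
\frac3T\begin{pmatrix}0\\2\theta-\hat x_3\end{pmatrix},\qquad
\frac3T\begin{pmatrix}a\\0\end{pmatrix},\qquad
\frac3T\begin{pmatrix}b\,\theta/\sin\theta\\-2\theta\end{pmatrix}.
$$

The first turns the robot to the orientation $2\theta$. The second displaces it by $a\,\mathbf e(2\theta)$. The third returns the orientation to zero and displaces the robot by

$$
\frac{b\,\theta}{\sin\theta}\int_0^1\mathbf e\big(2\theta(1-s)\big)\,\mathrm ds=b\,\mathbf e(\theta).
$$

Thus, the maneuver ends at the origin. Its control values are $O(\theta)$, so its cost tends to zero with $\theta$. For small $\theta$, these values lie in $\mathbb U$, and the trajectory lies in $\mathbb X$ by Lemma 1. $\square$

## 4 Conclusions

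The convergence theorem of [3] follows from a single comparison control. Each MPC step provides $\delta$ additional units of time, and using them to drive the remaining path more slowly saves at least the fraction $\delta/T$ of the planned energy. The planned energies are therefore summable, and they bound the squared distance to the target. No knowledge of the structure of optimal controls is required, and neither active constraints nor the bound on the number of switches needs separate treatment.

## Appendix A: Existence of Minimizers

For finite $S$ and compact $\mathbb U$, as in [3], (OCP) minimizes a continuous function over a compact set of switching times and control values. To cover all cases of Section 2 at once, we use the standard direct method. It relies on three textbook facts about Hilbert spaces [1, Chapter 3]: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and continuous convex functionals are weakly lower semicontinuous.

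**Lemma 9.** *If $\hat{\mathbf x}$ is feasible, then (OCP) has a minimizer.*

*Proof.* Since $c_1\lambda_R>0$, a minimizing sequence $(w^k)$ is bounded in $\mathcal L^2([0,T],\mathbb R^2)$. After passing to a subsequence, it converges weakly to some $w$. The functional $J$ is convex and continuous, so $J(w)\le V(\hat{\mathbf x})$. It remains to show that $w$ is admissible.

The $\mathbb U$-valued functions form a closed convex set, so $w$ is $\mathbb U$-valued. Let $\mathbf y^k$ and $\mathbf y$ be the trajectories of $w^k$ and $w$ starting at $\hat{\mathbf x}$. Weak convergence gives

$$
y_3^k(t)=\hat x_3+\int_0^tw_2^k\,\mathrm ds\longrightarrow y_3(t)\qquad\forall\,t\in[0,T].
$$

By dominated convergence, $\cos y_3^k\to\cos y_3$ strongly in $\mathcal L^2$. Hence,

$$
y_1^k(t)=\hat x_1+\int_0^tw_1^k\cos y_3^k\,\mathrm ds\longrightarrow y_1(t),
$$

and likewise $y_2^k(t)\to y_2(t)$. Since $\mathbb X$ is closed, $\mathbf y$ stays in $\mathbb X$, and $\mathbf y(T)=\mathbf 0$.

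If $S<\infty$, pass to a further subsequence along which the partition points converge, say $\tau_j^k\to\tau_j$. On any compact interval $I\subset(\tau_{j-1},\tau_j)$, the function $w^k$ is constant for large $k$. The constants form a closed subspace of $\mathcal L^2(I,\mathbb R^2)$, so $w$ is constant on $I$, and therefore on $(\tau_{j-1},\tau_j)$. Thus, $w\in\mathcal U_T^S(\hat{\mathbf x})$. $\square$
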